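\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Sbar}{{\overline{S}}}
\newcommand{\Tbar}{{\overline{T}}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Optimal signal strength for sign recovery by Thresholded Justice Pursuit and Robust Lasso-Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse corruption model, Thresholded Justice Pursuit is known to recover an identifiable sign pattern when the nonzero coefficients tend to infinity. For correlated Gaussian designs, the available guarantee requires coefficients of order $\sigma\sqrt n$. We prove a finite-sample form of the identifiability theorem for Gaussian designs with any invertible correlation matrix $\Sigma$. When the rows of $\Sigma^{-1}$ have bounded $\ell_1$-norm, it lowers the required signal strength to $\sigma\sqrt{\log(p)/n}$, which no estimator can improve. With a suitable weight on the corruptions, this holds from $n\gtrsim s\log(ep/n)$ observations, for any fixed fraction of corruptions below one. For general $\Sigma$ a bias term appears, and we show that it cannot be removed. The guarantees extend to the complete Robust Lasso-Zero, with its noise dictionaries and median aggregation.
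\end{abstract}

\section{Introduction}

We study the linear model with sparse corruptions
\begin{equation}\label{model}
y=X\beta^0+\sqrt n\,\omega^0+\epsilon .
\end{equation}
Here $X\in\R^{n\times p}$ with $p\ge n$, the parameter $\beta^0$ has $s$ nonzero entries, the corruption $\omega^0$ has $k$ nonzero entries of arbitrary size, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The aim is to recover $\sign(\beta^0)$. We ask how large the smallest nonzero coefficient $\beta^0_{\min}$ must be for methods that first fit $y$ exactly and then threshold.

\paragraph{Related literature.}
\citet{dbjss} introduced Robust Lasso-Zero and analysed its simplified form, Thresholded Justice Pursuit (TJP). Their Theorem~1 extends a result of \citet{tardivel}; see also \citet{graczyk}. It states that identifiability is necessary for TJP to recover the signs of $(\beta^0,\omega^0)$, and sufficient when $X$ is fixed and all nonzero coefficients diverge at comparable speeds. Their Proposition~2, which builds on \citet{lassozero}, treats designs with $\mathcal N(0,\Sigma)$ rows. For the weight $\lambda=1/\sqrt{\log p}$, it requires
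\begin{equation}\label{old}
n\gtrsim\frac{\kappa(\Sigma)}{\lambda_{\min}(\Sigma)}\,s\log p,\qquad
k\lesssim \frac{n}{\kappa(\Sigma)},\qquad
\beta^0_{\min}\gtrsim\sigma\sqrt n,
\end{equation}
where $\kappa(\Sigma)$ is the condition number. These authors suspected that the last condition came from their proof. They also left open the weight $\lambda=1$, which they use in practice, and the analysis of Robust Lasso-Zero itself.

For model~\eqref{model}, \citet{nguyen} proved sign recovery by an extended Lasso under a mutual incoherence condition. With a constant fraction of corruptions, their estimator needs $n\gtrsim s\log p\log n$, and at that sample size their sup-norm bound is of order $\sigma\sqrt{\log p\log n/n}$. Justice Pursuit is also an $\ell_1$-penalized least absolute deviation estimator. For a large enough penalty, \citet{wanglad} bounds its $\ell_2$-error by a multiple of $\sigma\sqrt{s\log p/n}$. Thresholding at this level loses a factor $\sqrt s$. Euclidean bounds lose more when the noise is overfitted: the $\ell_2$-error of Basis Pursuit is of order $\sigma/\sqrt{\log(p/n)}$ \citep{wdy}.

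More is known without corruptions. For i.i.d.\ Gaussian designs, \citet{saligrama} reach the order $\sigma\sqrt{\log p/n}$ with thresholded Basis Pursuit followed by least squares on fresh observations, and \citet{cltz} obtain optimal sup-norm bounds with a three-stage algorithm. \citet{bellec} prove a sup-norm bound for the Lasso with correlated Gaussian design, in terms of the $\ell_1$-norms of the rows of $\Sigma^{-1}$.

\paragraph{Contributions.}
Theorem~\ref{thm:main} makes the identifiability theorem of \citet{dbjss} quantitative for Gaussian designs. Diverging coefficients are replaced by an explicit threshold, and the coefficients need not be comparable. Theorem~\ref{thm:gauss} then improves the three conditions in~\eqref{old}. The condition number disappears, a suitable weight allows any fixed fraction of corruptions below one, and for the usual correlation structures $\sigma\sqrt n$ becomes $\sigma\sqrt{\log p/n}$. This theorem covers $\lambda=1$ and Robust Lasso-Zero, and it assumes no incoherence. Proposition~\ref{prop:lower} gives matching lower bounds for well-conditioned designs.

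\paragraph{Organization.}
Section~\ref{sec:est} recalls the estimators, Section~\ref{sec:guar} states the guarantees and Section~\ref{sec:opt} shows that they are optimal. Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\paragraph{Notation.}
The supports of $\beta^0$ and $\omega^0$ are $S$ and $T$, with complements $\Sbar$ and $\Tbar$. Their sign vectors are $\theta$ and $\tilde\theta$, and their smallest nonzero absolute entries are $\beta^0_{\min}$ and $\omega^0_{\min}$. We write $X_J$ for the columns of $X$ in $J$, and $X_{I,J}$ for the rows of $X_J$ in $I$. The largest $\ell_1$-norm of a row of a matrix is denoted $\norm{\cdot}_{\infty\to\infty}$, and $\partial\norm{v}_1$ is the subdifferential of the $\ell_1$-norm at $v$.

\section{Sign recovery at finite signal strength}

\subsection{The two estimators}\label{sec:est}

Justice Pursuit (JP) \citep{laska,li} with weight $\lambda>0$ is the linear program
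\begin{equation}\label{JP}
(\hat\beta,\hat\omega)\in\argmin_{\beta\in\R^p,\ \omega\in\R^n}\ \norm{\beta}_1+\lambda\norm{\omega}_1
\quad\text{s.t.}\quad y=X\beta+\sqrt n\,\omega .
\end{equation}
TJP returns $\eta_\tau(\hat\beta)$ and $\eta_\tau(\hat\omega)$, where $\eta_\tau$ sets to zero every entry of absolute value at most $\tau$.

Robust Lasso-Zero draws $M$ independent $n\times n$ standard Gaussian matrices $G^{(1)},\dots,G^{(M)}$. It solves~\eqref{JP} once with each design $[X\ \ G^{(i)}]$ and discards the coefficients of $G^{(i)}$. The componentwise medians of the $M$ solutions are denoted $\hat\beta^{\med}$ and $\hat\omega^{\med}$, and the method returns $\eta_\tau(\hat\beta^{\med})$ and $\eta_\tau(\hat\omega^{\med})$.

\subsection{Theoretical guarantees}\label{sec:guar}

We fix $\alpha\in(0,1)$ and work under the following conditions:
\begin{enumerate}[(i)]
\item $3\le n\le p$, and $X$ has independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal and $\gamma:=\lambda_{\min}(\Sigma)>0$;
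\item $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$;
\item $(\beta^0,\omega^0)$ is deterministic, $s\ge1$ and $s+k\le(1-\alpha)n$;
\item $0<\lambda\le1$.
\end{enumerate}
Unless stated otherwise, constants are positive and depend only on $\alpha$. Those without an index may change from line to line. Set
\begin{gather*}
L:=\log(ep/n),\qquad \mu:=\max\{1/\lambda,\sqrt L\},\qquad \chi:=\min\{\lambda\mu,\gamma^{-1/2}\},\\
b:=\min\bigl\{\norm{\Sigma^{-1}}_{\infty\to\infty},\ \sqrt s/\gamma\bigr\}.
\end{gather*}
These four numbers are at least one. The relevant signal strength, at confidence level $1-e^{-x}$, is the sum of a noise term and a bias term:
\begin{equation}\label{Delta}
\Delta(x):=\frac{\sigma}{\sqrt n}\Bigl(\chi\sqrt{x/\gamma}+\mu b\Bigr).
\end{equation}

\subsubsection{Identifiability as a condition for finite-sample sign recovery}

The pair $(\beta^0,\omega^0)$ is \emph{identifiable} if it is the only solution of~\eqref{JP} when $\epsilon=0$. By Lemma~1 of \citet{dbjss}, this holds if and only if
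\begin{equation}\label{nsp}
|\theta^T\beta+\lambda\tilde\theta^T\omega|<\norm{\beta_\Sbar}_1+\lambda\norm{\omega_\Tbar}_1
\end{equation}
for all $(\beta,\omega)\ne0$ with $X\beta+\sqrt n\,\omega=0$. We measure the slack in this inequality.

\begin{definition}\label{def}
Let $\delta\in(0,1]$. The pair $(\beta^0,\omega^0)$ is \emph{identifiable with margin $\delta$} if $X_{\Tbar,S}$ is injective and
\[
|\theta^T\beta+\lambda\tilde\theta^T\omega|\le(1-\delta)\bigl(\norm{\beta_\Sbar}_1+\lambda\norm{\omega_\Tbar}_1\bigr)
\quad\text{whenever } X\beta+\sqrt n\,\omega=0 .
\]
\end{definition}

By compactness of the unit sphere of the kernel, a pair is identifiable exactly when it is identifiable with some positive margin.

\begin{theorem}\label{thm:main}
Under (i)--(iv), the solution of~\eqref{JP} is almost surely unique, and there is a constant $C_1$ for which the following holds.

\textbf{Necessary condition}: Almost surely, if $\sign(\eta_\tau(\hat\beta))=\theta$ and $\sign(\eta_\tau(\hat\omega))=\tilde\theta$ for some $\tau\ge0$, then $(\beta^0,\omega^0)$ is identifiable.

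\textbf{Sufficient condition} (in finite samples): Let $x\ge\log p$, let $C_1\chi\sqrt{x/n}\le\delta\le1$, and put $\tau:=C_1\Delta(x)/\delta$. Outside an event of probability at most $e^{-x}$, identifiability with margin $\delta$ implies
\begin{equation}\label{sup}
\norm{\hat\beta-\beta^0}_\infty\le\tau\qquad\text{and}\qquad\norm{\hat\omega-\omega^0}_\infty\le\tau .
\end{equation}
In that case $\sign(\eta_\tau(\hat\beta))=\theta$ if $\beta^0_{\min}>2\tau$, and $\sign(\eta_\tau(\hat\omega))=\tilde\theta$ if $\omega^0_{\min}>2\tau$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The necessary condition is that of \citet{dbjss}, and the sufficient condition is the new part. The margin may vanish as fast as $\chi\sqrt{\log p/n}$. Recovery of $\sign(\beta^0)$ requires nothing of the magnitudes of the corruptions.

\begin{remark}[Method of proof]
Take $\sigma=1$ and let $\hat u$ be the dual solution of~\eqref{JP}. We show that $\hat\beta$ behaves like a Lasso in a Gaussian denoising problem, with noise level about $\norm{\hat u}_2/\epsilon^T\hat u$ and penalty about $1/\epsilon^T\hat u$. Identifiability provides a large set of dual certificates, and this forces $\epsilon^T\hat u$ to be large.

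The denoising problem is the one that arises from Gordon's inequality in \citet{toh} and \citet{cmw}. To control every coordinate, we compare densities instead, through the Kac--Rice formula. This costs a polynomial factor in $p$, which a Gaussian tail absorbs. The formula was applied to empirical risk minimization by \citet{maillard} and \citet{asgari}.
\end{remark}

\subsubsection{Sign consistency of TJP and Robust Lasso-Zero}

\begin{theorem}\label{thm:gauss}
There are constants $C_2,C_3\ge1$ with the following property. Assume (i)--(iv) and
\begin{equation}\label{cond}
n\ge C_2\max\bigl\{s\mu^2/\gamma,\ k\lambda^2L\bigr\}.
\end{equation}
Then the interval $[\log p,\ n/(C_3\chi^2)]$ is nonempty. For any $x$ in it and any $M\ge1$, with probability at least $1-e^{-x}$, both $(\hat\beta,\hat\omega)$ and $(\hat\beta^{\med},\hat\omega^{\med})$ satisfy~\eqref{sup} with $\tau:=C_3\Delta(x)$. On this event, TJP and Robust Lasso-Zero with threshold $\tau$ recover $\sign(\beta^0)$ if $\beta^0_{\min}>2\tau$, and $\sign(\omega^0)$ if $\omega^0_{\min}>2\tau$.
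\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

To compare with~\eqref{old}, take $\lambda=1/\sqrt{\log p}$, so that $\mu=\sqrt{\log p}$ and $\chi=1$. Condition~\eqref{cond} then holds if $n\ge C_2s\log p/\gamma$ and $k\le n/C_2$, whatever $\kappa(\Sigma)$ is. For every $\Sigma$, the condition $\beta^0_{\min}\ge C\sigma\gamma^{-1}\sqrt{s\log p/n}$ gives recovery with probability at least $1-1/p$. The condition $\beta^0_{\min}\ge C\sigma/\sqrt\gamma$ gives it with probability at least $1-e^{-cn}$. The factor $\sqrt s$ disappears under a mild assumption on $\Sigma^{-1}$.

\begin{corollary}\label{cor}
Assume (i)--(iii) and $\norm{\Sigma^{-1}}_{\infty\to\infty}\le\Gamma$. Let $C$ be large enough in terms of $\alpha$ and $\Gamma$, and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $\lambda=1/\sqrt{\log p}$, $\ n\ge Cs\log p$ and $kL\le n\log p/C$;
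\item $\lambda=1$ and $n\ge C(s+k)L$;
\item $\lambda=(C_2L)^{-1/2}$ and $n\ge CsL$.
\end{enumerate}
If $\beta^0_{\min}\ge C\sigma\sqrt{\log p/n}$, then TJP and Robust Lasso-Zero with $\tau=C_3\Delta(\log p)$ recover $\sign(\beta^0)$ with probability at least $1-1/p$.
\end{corollary}
\begin{proof}
We have $\chi/\sqrt\gamma\le1/\gamma\le\Gamma$ and $b\le\Gamma$. In each case \eqref{cond} holds and $\mu\le\sqrt{C_2\log p}$. Apply Theorem~\ref{thm:gauss} with $x=\log p$.
\end{proof}

The signal strength is smaller than in~\eqref{old} by a factor $n/\sqrt{\log p}$. In case (c), whose weight has the order used by \citet{li} for noiseless data, $k$ is restricted only by (iii). The same is true in case (a) when $p/n$ is bounded and $n$ is large.

For $0\le\varrho<1$, one can take $\Gamma=2/(1-\varrho)$ both for the Toeplitz matrix $\Sigma_{ij}=\varrho^{|i-j|}$ and for the matrix with constant correlation $\varrho$. When $\varrho>0$, the latter has condition number of order $p$ and is not covered by~\eqref{old}.

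\subsection{Optimality of the conditions}\label{sec:opt}

A signal strength of order $\sigma\sqrt{\log p/n}$ is needed by every estimator, even if $\omega^0$ is known. This is classical \citep{wainwright}. Fix $s-1$ elements of the support, let the last one vary, and give all nonzero coefficients the value $\beta_*$. The resulting $p-s+1\ge\alpha p$ laws have pairwise Kullback--Leibler divergences at most $2n\beta_*^2/\sigma^2$. By Fano's inequality, the largest error probability is at least $1-(2n\beta_*^2/\sigma^2+\log2)/\log(p-s+1)$.

The next result concerns the bias term in~\eqref{Delta} and condition~\eqref{cond}.

\begin{prop}\label{prop:lower}
Under (i)--(iv), there are constants $c_4$ and $C_4$ such that the following holds.
\begin{enumerate}[(a)]
\item Let $1\le\ell<s$, $v=(e_2+\dots+e_{\ell+1})/\sqrt\ell$ and $\Sigma=I_p-\frac12(e_1v^T+ve_1^T)$, where $(e_j)$ is the canonical basis. Then $\Sigma$ has spectrum in $[1/2,3/2]$ and $b=\norm{\Sigma^{-1}}_{\infty\to\infty}=(4+2\sqrt\ell)/3$.

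Assume \eqref{cond} and $\mu b\ge C_4\sqrt{\log p}$. There is an $s$-sparse $\beta^0$ with $\beta^0_{\min}=c_4\sigma\mu b/\sqrt n$ such that, for any $k$-sparse $\omega^0$ and any $M$, with probability at least $1-1/p$, no threshold makes TJP or Robust Lasso-Zero recover $\sign(\beta^0)$.
\item Let $\Sigma$ have spectrum in $[1/2,3/2]$ and let $n\le c_4\max\{s\mu^2,k\lambda^2L\}$. Then, with probability at least $1-2e^{-n/2}$, the pair $(\beta^0,\omega^0)$ is not identifiable.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A similar rank-two perturbation is used by \citet{bellec} to exhibit the bias of the Lasso. Now let $s,\Gamma\ge2$, and consider all correlation matrices with spectrum in $[1/2,3/2]$ and $\norm{\Sigma^{-1}}_{\infty\to\infty}\le\Gamma$. Suppose that \eqref{cond} holds with $\gamma=1/2$. By Theorem~\ref{thm:gauss}, Proposition~\ref{prop:lower}(a) and Fano's bound, the signal strength that the two estimators need over this class is of exact order
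\[
\frac{\sigma}{\sqrt n}\Bigl(\sqrt{\log p}+\mu\min\{\Gamma,\sqrt s\}\Bigr).
\]

\section{Summary and discussion}\label{sec:disc}

For Gaussian designs, identifiability with a margin yields sign recovery at an explicit signal strength. In the setting of Corollary~\ref{cor}, fitting the noise exactly costs only a constant factor in that strength.

These results have limits. Unlike the asymptotic theorem of \citet{dbjss}, they use Gaussianity of the design. The corruption may be random only if it is independent of $(X,\epsilon)$, so corruptions created by imputing missing covariates are not covered. The threshold depends on $\sigma$ and $\Sigma$, and we do not analyse data-driven choices. Finally, we prove the same rate for Robust Lasso-Zero as for TJP. Whether the noise dictionaries improve the constant remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

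Problem~\eqref{JP} is homogeneous in $y$, so we take $\sigma=1$ in all proofs. The matrix $W:=X\Sigma^{-1/2}$ is standard Gaussian. The letters $g\in\R^p$ and $g'\in\R^n$ denote independent standard Gaussian vectors. We use four known facts.
\begin{enumerate}[(F1)]
\item If $F$ is $\Lambda$-Lipschitz, each tail of $F(g)-\E F(g)$ beyond $t$ has probability at most $e^{-t^2/(2\Lambda^2)}$. In particular $\p(\norm{g'}_2>2\sqrt n)\le e^{-n/2}$.
\item For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, each of the events $\sigma_{\max}>\sqrt{n_1}+\sqrt{n_2}+t$ and $\sigma_{\min}<\sqrt{n_1}-\sqrt{n_2}-t$ has probability at most $e^{-t^2/2}$ \citep{ds}.
\item A centered Gaussian vector $(N_i)$ satisfies $\p(|N_i|\le x_i\text{ for all }i)\ge\prod_i\p(|N_i|\le x_i)$ \citep{sidak}.
\item (Kac--Rice formula; \citealp[Theorem~6.2]{aw}.) Let $\mathcal O\subset\R^N$ be open and let $Z:\mathcal O\to\R^N$ be a Gaussian field with $C^1$ paths. Suppose that each $Z(\phi)$ has a density $f_\phi$, and that almost surely $\det Z'\ne0$ at every zero of $Z$. Then the expected number of zeros in a Borel set $\mathcal S\subset\mathcal O$ is
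\[
\int_{\mathcal S}\E\bigl[\,|\det Z'(\phi)|\ \big|\ Z(\phi)=0\bigr]\,f_\phi(0)\,d\phi .
\]
\end{enumerate}

By linear programming duality, a feasible pair $(\hat\beta,\hat\omega)$ solves~\eqref{JP} if and only if some $\hat u\in\R^n$ satisfies
\begin{equation}\label{kkt}
X^T\hat u\in\partial\norm{\hat\beta}_1,\qquad \sqrt n\,\hat u\in\lambda\,\partial\norm{\hat\omega}_1 .
\end{equation}
Such a \emph{dual vector} then satisfies~\eqref{kkt} with every solution.

\subsection{Comparison with a denoising problem}

For positive $t,\zeta,t',\zeta'$, define
\begin{equation}\label{den}
\begin{aligned}
\check\beta&:=\argmin_\beta\ \tfrac12\norm{\Sigma^{1/2}(\beta-\beta^0)-tg}_2^2+\zeta\norm{\beta}_1,\\
\check\omega&:=\argmin_\omega\ \tfrac12\norm{\omega-\omega^0-t'g'}_2^2+\zeta'\lambda\norm{\omega}_1 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:comp}
Almost surely, the solution of~\eqref{JP} and the dual vector are unique. For $R\ge p$ and $\nu_1,w_1>0$, let $\mathcal E$ be the event
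\[
\norm{\Sigma^{1/2}(\hat\beta-\beta^0)}_2\le R,\qquad\norm{\epsilon}_2\le2\sqrt n,\qquad\norm{\hat u}_2\le\nu_1,\qquad\epsilon^T\hat u\ge w_1 .
\]
There is an absolute constant $C_0$ such that, for every Borel set $\mathcal B\subset\R^p\times\R^n$,
\[
\p\bigl(\mathcal E\cap\{(\hat\beta,\hat\omega)\in\mathcal B\}\bigr)\le R^{C_0}\Bigl[\sup\p\bigl((\check\beta,\check\omega)\in\mathcal B\bigr)+e^{-w_1^2/(8\nu_1^2)}+e^{-n/2}\Bigr],
\]
where the supremum is over the parameters satisfying
\begin{equation}\label{range}
t,t'\le\frac{6\nu_1}{w_1},\qquad \zeta,\zeta'\le\frac8{w_1},\qquad\zeta\ge\frac1{6\sqrt n\,\nu_1}.
\end{equation}
\end{lemma}

\begin{proof}
All constants in this proof are absolute.

\emph{Step 1: cells.} For $\xi\in\partial\norm{\beta}_1$ and $\xi'\in\partial\norm{\omega}_1$, set $\phi=(h,z,r,u)$ with
\[
h=\Sigma^{1/2}(\beta-\beta^0),\quad z=\Sigma^{-1/2}\xi,\quad r=\sqrt n(\omega-\omega^0),\quad u=\lambda\xi'/\sqrt n .
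\]
Feasibility and~\eqref{kkt} together amount to
\[
Z(\phi):=(\epsilon-Wh-r,\ W^Tu-z)=0 .
\]
Partition the points $\phi$ into cells according to $(\sign\beta,\sign\omega)$. For a given cell, let $J=\{j:\beta_j\ne0\}$ and $I=\{i:\omega_i=0\}$. The components $h,z,r,u$ then vary in affine spaces with directions
\[
V:=\Sigma^{1/2}\R^J,\qquad V^\perp=\Sigma^{-1/2}\R^{\overline J},\qquad\R^{\overline I},\qquad\R^I .
\]
Call the cell \emph{balanced} if $|I|=|J|=:d$. A balanced cell has dimension $n+p$, and we give it the Lebesgue measure $d\phi$ of its affine hull.

The solution set of~\eqref{JP} is nonempty, compact and convex. Take one of its extreme points, with sets $I$ and $J$. The matrix $X_{I,J}$ is injective. Otherwise the point would be interior to a feasible segment with constant signs, on which the objective is affine and hence constant. Moreover $y_I$ lies in the range of $X_{I,J}$. Since $y$ has a density given $X$, this almost surely forces $|I|=|J|$.

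Thus $X_{I,J}$ is invertible, and~\eqref{kkt} determines first $\hat u_{\overline I}$ and then $\hat u_I$. Also $\hat u\ne0$, because $J$ and $\overline I$ cannot both be empty. We have obtained a zero of $Z$ in a balanced cell, with $u\neq0$.

\emph{Step 2: the Kac--Rice density.} Fix a balanced cell and remove $\{u=0\}$ from its affine hull. Let $W_\circ$ be the $d\times d$ matrix, in orthonormal bases, of the map $V\to\R^I$, $h\mapsto(Wh)_I$. The first block of $Z$ depends only on $(h,r)$ and the second only on $(z,u)$. Each has a block triangular derivative with absolute determinant $|\det W_\circ|$. Hence $|\det Z'|=(\det W_\circ)^2$, which is almost surely nonzero (and equals one if $d=0$). Put
\[
\nu=\norm{u}_2,\qquad\rho=\sqrt{1+\norm{h}_2^2},\qquad\psi=\frac{r^Tu}{\rho\nu},\qquad m=\frac{r^Tu+h^Tz}{\nu}.
\]
At a zero of $Z$ we have $m=\epsilon^Tu/\nu$.

The vector $W^Tu$ has law $\mathcal N(0,\nu^2I_p)$. Given $W^Tu=z$, the component of $\epsilon-Wh$ along $u/\nu$ has law $\mathcal N(-h^Tz/\nu,1)$. Its component in $u^\perp$ is independent of this one, with law $\mathcal N(0,\rho^2I_{n-1})$. So $Z(\phi)$ has a density, and
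\begin{equation}\label{dens}
f_\phi(0)=\frac{e^{-Q/2}}{(2\pi)^{(n+p)/2}\nu^p\rho^{n-1}},\qquad
Q:=\frac{\norm{z}_2^2}{\nu^2}+\frac{\norm{r}_2^2}{\rho^2}-\psi^2+m^2 .
\end{equation}
Therefore (F4) applies.

The points with $|\xi_j|=1$ for some $j\notin J$, or $|\xi_i'|=1$ for some $i\in I$, form a null set of the cell. By (F4), almost surely none of them is a zero of $Z$. It follows from~\eqref{kkt} that every solution of~\eqref{JP} has $\beta_{\overline J}=0$ and $\omega_I=0$, where $I,J$ are the sets of the extreme point in Step~1. As $X_{I,J}$ is invertible, the solution is unique.

\emph{Step 3: the determinant.} Let $K=4\sqrt p$. From now on we consider only points with
\begin{equation}\label{Kb}
\norm{z}_2\le K\nu,\qquad\norm{r}_2\le K\rho .
\end{equation}
By (F2), the matrix $[W\ \ \epsilon]$ has operator norm at most $K$ with probability at least $1-e^{-n/2}$. On that event all zeros of $Z$ satisfy~\eqref{Kb}.

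Let $P$ be the orthogonal projection onto $u^\perp$. Given $Z(\phi)=0$, the matrix $W$ has the law of
\[
\frac{uz^T}{\nu^2}-\frac{Prh^T}{\rho^2}+PW'\Bigl(I_p-\frac{hh^T}{\rho^2}\Bigr)^{1/2},
\]
with $W'$ standard Gaussian. So the conditional mean of $W_\circ$ has rank at most two and squared Frobenius norm at most $2K^2$. Its conditional covariance is the Kronecker product of two matrices bounded by $I_d$. In bases that diagonalize them, the entries of $W_\circ$ are independent, with variances at most one.

A determinant is affine in each entry, so raising all variances to one can only increase its second moment. After doing so, rotation invariance allows us to take the mean diagonal, with at most two nonzero entries. The terms of the Leibniz expansion are then orthogonal, since the product of two distinct terms contains some centered entry exactly once. This gives
\begin{equation}\label{det}
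\E\bigl[(\det W_\circ)^2\mid Z(\phi)=0\bigr]\le d!\,(1+2K^2)^2 .
\end{equation}

\emph{Step 4: the denoising densities.} For $\ba=(a_1,a_2,a_3,a_4)\in(0,\infty)^4$, define
\[
g_\ba(\phi)=a_1h+a_2z,\qquad g'_\ba(\phi)=a_3r+a_4u .
\]
The equations $g_\ba(\phi)=g$ and $g'_\ba(\phi)=g'$ are the optimality conditions of~\eqref{den} with
\begin{equation}\label{par}
t=\frac1{a_1},\qquad\zeta=\frac{a_2}{a_1},\qquad t'=\frac1{a_3\sqrt n},\qquad\zeta'=\frac{a_4}{na_3}.
\end{equation}
The problems~\eqref{den} are strictly convex, so the map $(g_\ba,g'_\ba)$ is injective on the union of the cells. On a balanced cell it is affine, with Jacobian $a_1^da_2^{p-d}a_3^{n-d}a_4^d$. Put
\[
q_\ba(\phi)=\frac{a_1^da_2^{p-d}a_3^{n-d}a_4^d}{(2\pi)^{(n+p)/2}}\exp\Bigl(-\frac{\norm{g_\ba(\phi)}_2^2+\norm{g'_\ba(\phi)}_2^2}2\Bigr).
\]
By a change of variables, the integral of $q_\ba$ over a Borel subset of the balanced cells is the probability that the point $\phi$ produced by~\eqref{den} lies in that subset.

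We now choose $\ba$ as a function of $\phi$. Let $A,B>0$ solve $A-B=\psi$ and $AB=d+1$. Set $a=A/\rho$ and
\[
\ba^*=(a,\ 1/\nu,\ 1/\rho,\ B/\nu).
\]
Since $h^Tz/\nu=m-\psi\rho$ and $\norm{h}_2^2=\rho^2-1$, we have
\begin{align*}
\norm{g_{\ba^*}(\phi)}_2^2&=\norm{z}_2^2/\nu^2+2am-2A\psi+A^2-a^2,\\
\norm{g'_{\ba^*}(\phi)}_2^2&=\norm{r}_2^2/\rho^2+2B\psi+B^2 .
\end{align*}
The sum of the two lines is $Q-(a-m)^2+2(d+1)$. The Jacobian at $\ba^*$ is $(d+1)^d\nu^{-p}\rho^{-n}$. Comparing with~\eqref{dens}, we obtain
\[
f_\phi(0)=\rho\,\frac{e^{d+1}}{(d+1)^d}\,e^{-(a-m)^2/2}\,q_{\ba^*}(\phi).
\]
Stirling's bound gives $d!\,e^{d+1}(d+1)^{-d}\le e\sqrt{d+1}$. By~\eqref{det}, when $\norm{h}_2\le R$ the integrand in (F4) is therefore at most
\begin{equation}\label{dom}
R^{C}\,e^{-(a-m)^2/2}\,q_{\ba^*}(\phi).
\end{equation}

\emph{Step 5: discretization.} We may assume $w_1\ge\nu_1$, since the claimed bound is otherwise trivial. Let $\mathcal S$ be the set of points of balanced cells that satisfy~\eqref{Kb} and
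\[
(\beta,\omega)\in\mathcal B,\qquad\norm{h}_2\le R,\qquad0<\nu\le\nu_1,\qquad w_1/\nu\le m\le2\sqrt n .
\]
The probability to be bounded is at most $e^{-n/2}$ plus the integral of~\eqref{dom} over $\mathcal S$.

On $\mathcal S$ we have $1\le\rho\le2R$ and $\nu_1/(2\sqrt n)\le\nu\le\nu_1$. Also $A,B\le|\psi|+\sqrt{d+1}\le2K$, and hence $A,B\ge1/(2K)$. So each coordinate of $\ba^*$ stays in an interval whose endpoints have ratio at most $R^C$. Round each coordinate up to an integer power of $1+\varepsilon$, where $\varepsilon=1/(27K^2)$, and call the result $\ba(\phi)$. It takes at most $(CK^2\log R)^4\le R^{C'}$ values.

The vectors $ah$, $z/\nu$, $r/\rho$ and $Bu/\nu$ have norms at most $2K$, $K$, $K$ and $2K$. Thus $g_{\ba^*}(\phi)$ and $g'_{\ba^*}(\phi)$ have norms at most $3K$, and rounding moves each of them by at most $3K\varepsilon\le1$. The exponent in $q$ then changes by at most $27K^2\varepsilon=1$, while the Jacobian does not decrease. Hence $q_{\ba^*}(\phi)\le e\,q_{\ba(\phi)}(\phi)$.

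Fix one of the rounded values $\ba$. We bound the integral of $e^{-(a-m)^2/2}q_\ba$ over $\{\phi\in\mathcal S:\ba(\phi)=\ba\}$ by covering this set with three parts.
\begin{itemize}
\item Suppose $|a-m|>m/2$. Since $m\ge w_1/\nu_1$, this part contributes at most $e^{-w_1^2/(8\nu_1^2)}$.
\item Suppose $A>3\sqrt n$. Since $u^Tg'_{\ba^*}(\phi)/\nu=\psi+B=A$, we have $\norm{g'_\ba(\phi)}_2\ge A-1>2\sqrt n$. This part contributes at most $e^{-n/2}$.
\item At the remaining points, $w_1/(2\nu)\le a\le3\sqrt n$ and $A\le3\sqrt n$. The parameters~\eqref{par} of $\ba^*$ then satisfy
\begin{gather*}
t=\frac1a\le\frac{2\nu_1}{w_1},\qquad\frac1{3\sqrt n\,\nu_1}\le\zeta=\frac1{a\nu}\le\frac2{w_1},\\
t'=\frac{At}{\sqrt n}\le3t,\qquad\zeta'=\frac{(d+1)\zeta}n\le2\zeta .
\end{gather*}
Rounding does not increase $t$ or $t'$, and changes $\zeta$ and $\zeta'$ by a factor of at most two. So if this part is nonempty, the parameters of $\ba$ satisfy~\eqref{range}. Its contribution is then at most $\p((\check\beta,\check\omega)\in\mathcal B)$ for those parameters.
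\end{itemize}
Summing over $\ba$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:den}
For every $x>0$, with probability at least $1-4pe^{-x}$,
\[
\norm{\check\beta-\beta^0}_\infty\le t\sqrt{2x/\gamma}+\zeta b,\qquad\norm{\check\omega-\omega^0}_\infty\le t'\sqrt{2x}+\lambda\zeta' .
\]
\end{lemma}
\begin{proof}
The second bound follows from $|\check\omega_i-\omega_i^0|\le t'|g'_i|+\lambda\zeta'$ and a union bound. For the first, optimality gives
\begin{equation}\label{denkkt}
\check\beta-\beta^0=t\Sigma^{-1/2}g-\zeta\Sigma^{-1}\xi,\qquad\xi\in\partial\norm{\check\beta}_1 .
\end{equation}
The entries of $\Sigma^{-1/2}g$ have variance at most $1/\gamma$. This settles the case $b=\norm{\Sigma^{-1}}_{\infty\to\infty}$.

Now let $b=\sqrt s/\gamma$. The vector $h=\Sigma^{1/2}(\check\beta-\beta^0)$ minimizes $F_0+\zeta F_1$, where
\[
F_0(h)=\tfrac12\norm{h-tg}_2^2+\zeta\norm{(\Sigma^{-1/2}h)_\Sbar}_1,\qquad F_1(h)=\norm{\beta^0_S+(\Sigma^{-1/2}h)_S}_1 .
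\]
Let $h_0$ minimize $F_0$. Both $F_0$ and $F_0+\zeta F_1$ are $1$-strongly convex, and $F_1$ is $\sqrt{s/\gamma}$-Lipschitz. Therefore
\[
\norm{h-h_0}_2^2\le\zeta\bigl(F_1(h_0)-F_1(h)\bigr)\le\zeta\sqrt{s/\gamma}\,\norm{h-h_0}_2 ,
\]
which yields $\norm{\Sigma^{-1/2}(h-h_0)}_\infty\le\zeta\sqrt s/\gamma$. Finally, $h_0$ is the image of $tg$ under the proximal map of an even convex function. Each entry of $\Sigma^{-1/2}h_0$ is thus an odd and $(t/\sqrt\gamma)$-Lipschitz function of $g$. It has mean zero, and we conclude by (F1) and a union bound.
\end{proof}

\subsection{Control of the dual vector}

The next lemma follows the use of \v{S}id\'ak's inequality by \citet{gluskin}.

\begin{lemma}\label{lem:slab}
Let $N$ be a standard Gaussian vector in a subspace $E$ of a Euclidean space. Let $\mathcal K=\{v\in E:|v_i^Tv|\le x_i\text{ for all }i\}$, for finitely many vectors $v_i$ with $\norm{v_i}_2\le1$ and numbers $x_i\ge1$. Then $\E\dist(N,\mathcal K)\le2\bigl(\sum_ie^{-x_i^2/2}\bigr)^{1/2}$.
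\end{lemma}
\begin{proof}
By (F3), $\p(N\in\mathcal K)\ge\prod_i(1-e^{-x_i^2/2})\ge\exp(-2\sum_ie^{-x_i^2/2})$. By (F1), $\p(N\in\mathcal K)\le\exp(-(\E\dist(N,\mathcal K))^2/2)$. Compare the two bounds.
\end{proof}

We will combine it with the following consequence of $p=ne^{L-1}$:
\begin{equation}\label{pL}
pe^{-\upsilon L}\le ne^{-\upsilon}\qquad\text{for all }\upsilon\ge1 .
\end{equation}
For $\Sigma=I_p$, the next bound is the dual form of the quotient property \citep{gluskin,woj}.

\begin{lemma}\label{lem:rad}
There is an absolute constant $C_5$ such that, with probability at least $1-e^{-n}$, every $u$ with $\norm{X^Tu}_\infty\le1$ and $\sqrt n\norm{u}_\infty\le\lambda$ satisfies $\norm{u}_2\le C_5\chi/\mu$.
\end{lemma}
\begin{proof}
We have $\chi/\mu=\min\{\lambda,(\gamma L)^{-1/2}\}$ and $\norm{u}_2\le\lambda\le1$. So we may assume that $p/n$ exceeds a large absolute constant, and it suffices to prove $\norm{u}_2^2\le1/(\gamma\log(p/n))$.

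Almost surely, $\{u:\norm{X^Tu}_\infty\le1\}$ is a bounded polytope. Its vertices are among the at most $(2ep/n)^n$ points $u=(X_J^T)^{-1}\vartheta$, with $|J|=n$ and $\vartheta\in\{\pm1\}^n$. Fix such a point and condition on $X_J$. The vector $X_{\overline J}^Tu$ is Gaussian with covariance at least $\gamma\norm{u}_2^2I_{p-n}$, because every Schur complement of $\Sigma$ has eigenvalues at least $\gamma$. It therefore has the law of the sum of an $\mathcal N(0,\gamma\norm{u}_2^2I_{p-n})$ vector and an independent vector.

Among intervals of given length, the centered one has the largest Gaussian measure. So if $\gamma\norm{u}_2^2\log(p/n)>1$, the conditional probability that $u$ lies in the polytope is at most
\[
\p\bigl(|g_1|\le\sqrt{\log(p/n)}\bigr)^{p-n}\le\exp\bigl(-n(p/n)^{1/3}\bigr).
\]
A union bound concludes, since $(p/n)^{1/3}\ge1+\log(2ep/n)$ for large $p/n$.
\end{proof}

Let $\mathcal I_\delta$ be the event that $(\beta^0,\omega^0)$ is identifiable with margin $\delta$. It depends only on $X$.

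\begin{lemma}\label{lem:event}
There is a constant $c_6$ with the following property. Let $n^{-1/2}\le\delta\le1$, and define $\mathcal E$ as in Lemma~\ref{lem:comp} with
\[
R=60p/\alpha,\qquad\nu_1=C_5\chi/\mu,\qquad w_1=c_6\delta\sqrt n/\mu .
\]
Then $\p(\mathcal I_\delta\setminus\mathcal E)\le Cp\exp(-c\delta^2n/\chi^2)$.
\end{lemma}
\begin{proof}
Note that $\sqrt{n-k}-\sqrt s\ge\alpha\sqrt n/2$. By (F1), (F2) and Lemma~\ref{lem:rad}, with probability at least $1-Cpe^{-cn}$ the design satisfies the conclusion of Lemma~\ref{lem:rad} as well as
\begin{equation}\label{good}
\max_j\norm{X_j}_2\le2\sqrt n,\qquad\sigma_{\min}\bigl(X_{\Tbar,S}\Sigma_{S,S}^{-1/2}\bigr)\ge\alpha\sqrt n/4 .
\end{equation}
Fix such a design for which $\mathcal I_\delta$ holds. From now on only $\epsilon$ is random. By~\eqref{kkt} we already have $\norm{\hat u}_2\le\nu_1$.

\emph{A certificate.} Consider the linear form $-(\theta^T\beta+\lambda\tilde\theta^T\omega)$ on the kernel of $[X\ \ \sqrt nI_n]$. It is dominated there by the seminorm in Definition~\ref{def}. By the Hahn--Banach theorem, it extends to a form $\xi^T\beta+\lambda\xi'^T\omega$ with $\xi_S=0$, $\xi'_T=0$ and $\norm{\xi}_\infty,\norm{\xi'}_\infty\le1-\delta$. The vector $(\theta+\xi,\lambda(\tilde\theta+\xi'))$ is orthogonal to the kernel. Hence there is a vector $u_0$, depending only on $X$, with
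\begin{equation}\label{cert}
X^Tu_0=\theta+\xi,\qquad\sqrt n\,u_0=\lambda(\tilde\theta+\xi').
\end{equation}
In particular $\norm{u_0}_2\le\min\{\lambda,\nu_1\}$.

\emph{A rough error bound.} This step is a standard use of certificates \citep{grasmair}. Assume $\norm{\epsilon}_2\le2\sqrt n$, which fails with probability at most $e^{-n/2}$. By~\eqref{cert} and the feasibility of $(\beta^0,\omega^0+\epsilon/\sqrt n)$,
\begin{align*}
\epsilon^Tu_0+\delta\bigl(\norm{\hat\beta_\Sbar}_1+\lambda\norm{\hat\omega_\Tbar}_1\bigr)
&\le\norm{\hat\beta}_1+\lambda\norm{\hat\omega}_1-\norm{\beta^0}_1-\lambda\norm{\omega^0}_1\\
&\le\lambda\norm{\epsilon}_2 .
\end{align*}
So $\norm{\hat\beta_\Sbar}_1$ and $\norm{\hat\omega_\Tbar}_1$ are both at most $4\sqrt n/\delta\le4n$. It follows that
\[
X_{\Tbar,S}(\hat\beta-\beta^0)_S=\epsilon_\Tbar-X_{\Tbar,\Sbar}\hat\beta_\Sbar-\sqrt n\,\hat\omega_\Tbar
\]
has norm at most $14n^{3/2}$. By~\eqref{good}, and because the columns of $\Sigma^{1/2}$ are unit vectors, $\norm{\Sigma^{1/2}(\hat\beta-\beta^0)}_2\le56n/\alpha+4n\le R$.

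\emph{A certificate aligned with the noise.} The space $E=\{v\in\R^n:v_T=0,\ X_S^Tv=0\}$ has dimension at least $\alpha n$. Let $N$ be the projection of $\epsilon$ onto $E$. Choose $D\ge2$, depending only on $\alpha$, with $2e^{-D^2/2}\le\alpha/256$, and put
\[
\mathcal K=\bigl\{v\in E:\ \norm{v}_\infty\le D,\ \norm{X^Tv}_\infty\le2D\sqrt{nL}\bigr\}.
\]
Lemma~\ref{lem:slab}, \eqref{pL} and~\eqref{good} give $\E\dist(N,\mathcal K)\le\sqrt{\alpha n}/8$. By (F1) and the lower tail of the chi-squared law, with probability at least $1-2e^{-cn}$ we have $\dist(N,\mathcal K)\le\sqrt{\alpha n}/4$ and $\norm{N}_2\ge\sqrt{\alpha n}/2$. The point $v\in\mathcal K$ nearest to $N$ then satisfies
\[
\epsilon^Tv=N^Tv\ge\norm{N}_2\bigl(\norm{N}_2-\dist(N,\mathcal K)\bigr)\ge\alpha n/8 .
\]
Set $u_1=u_0+\delta v/(2D\mu\sqrt n)$. Since $\mu\ge\sqrt L$ and $\mu\ge1/\lambda$, the slack in~\eqref{cert} gives
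\begin{equation}\label{u1}
X^Tu_1\in\partial\norm{\beta^0}_1,\qquad\sqrt n\,u_1\in\lambda\,\partial\norm{\omega^0}_1 .
\end{equation}
With $c_6=\alpha/(32D)$ we have $\epsilon^Tu_1\ge\epsilon^Tu_0+2w_1$. Moreover $\epsilon^Tu_0\ge-w_1$, except with probability at most $e^{-w_1^2/(2\nu_1^2)}\le e^{-c\delta^2n/\chi^2}$. Thus $\epsilon^Tu_1\ge w_1$.

Finally, subdifferentials are monotone, so \eqref{kkt} and~\eqref{u1} imply
\[
\epsilon^T(\hat u-u_1)=(\hat\beta-\beta^0)^TX^T(\hat u-u_1)+\sqrt n\,(\hat\omega-\omega^0)^T(\hat u-u_1)\ge0 .
\]
Hence $\epsilon^T\hat u\ge w_1$. Adding the exceptional probabilities and using $\delta\le1\le\chi$ proves the lemma.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Uniqueness is part of Lemma~\ref{lem:comp}. For necessity we argue as \citet{dbjss} do. The pair $(\hat\beta,\hat\omega)$ is the only solution for the response $y=X\hat\beta+\sqrt n\,\hat\omega$. It is therefore identifiable, and its signs and supports satisfy~\eqref{nsp}. If thresholding succeeds, $(\theta,\tilde\theta)$ is obtained from these signs by setting some of them to zero. Each such change adds some $|\beta_j|$ or $\lambda|\omega_i|$ to the right side of~\eqref{nsp}, and at most as much to the left side. So~\eqref{nsp} holds for $(\theta,\tilde\theta)$.

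For sufficiency, take $C_1\ge1$, so that $\delta\ge n^{-1/2}$. Let $R,\nu_1,w_1$ be as in Lemma~\ref{lem:event}, and let $x'=C'x$ for a constant $C'$ to be chosen. Let $\mathcal B$ be the set of pairs whose sup-norm distance to $(\beta^0,\omega^0)$ exceeds
\[
\tau':=\frac{6\nu_1}{w_1}\sqrt{\frac{2x'}\gamma}+\frac{8b}{w_1}
=\frac{6C_5\chi\sqrt{2C'x/\gamma}+8\mu b}{c_6\delta\sqrt n}.
\]
Since $\gamma\le1$ and $\lambda\le1\le b$, Lemma~\ref{lem:den} gives $\p((\check\beta,\check\omega)\in\mathcal B)\le4pe^{-x'}$ for all parameters in~\eqref{range}. As $x\ge\log p>1$, we have $pR^{C_0}\le e^{Cx}$. Lemmas~\ref{lem:comp} and~\ref{lem:event} now yield
\[
\p\bigl(\mathcal I_\delta\cap\{(\hat\beta,\hat\omega)\in\mathcal B\}\bigr)\le e^{Cx}\bigl(e^{-C'x}+e^{-c\delta^2n/\chi^2}\bigr),
\]
where $c$ and $C$ depend on neither $C'$ nor $C_1$. By assumption $\delta^2n/\chi^2\ge C_1^2x$. Choosing first $C'$ and then $C_1$ large makes this probability at most $e^{-x}$ and ensures $\tau'\le\tau$. This proves~\eqref{sup}.

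Under~\eqref{sup}, $\eta_\tau$ removes every entry whose true value is zero. It keeps, with the correct sign, every entry whose true absolute value exceeds $2\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We choose $C_3$ first and $C_2$ afterwards. Condition~\eqref{cond} implies $L/\gamma\le n/C_2$. Since $\chi^2\le\min\{L,1/\gamma\}$ and $\log n\le\sqrt n$,
\[
\chi^2\log p\le L/\gamma+\sqrt{L/\gamma}\,\log n\le2n/\sqrt{C_2}.
\]
So the interval is nonempty when $C_2\ge4C_3^2$.

Call a \emph{run} the solution of~\eqref{JP} with design $X$ or $[X\ \ G^{(i)}]$. An augmented design satisfies (i) with $p+n$ columns and covariance $\mathrm{diag}(\Sigma,I_n)$, and its true parameter is $(\beta^0,0)$. The numbers $s,k,\gamma,b$ are unchanged, while $L$, $\mu^2$ and $\chi^2$ are multiplied by factors in $[1,2]$.

By Lemma~\ref{lem:margin} below, for $C_2$ large the true pair has margin $1/2$ for each of these designs, with probability at least $1-2e^{-cn}$. Apply Theorem~\ref{thm:main} with $\delta=1/2$ and with $4x\ge\log(p+n)$ in place of $x$. For $C_3$ large its hypothesis on $\delta$ holds, and each run satisfies
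\begin{equation}\label{run}
\p\bigl(\text{sup-norm error}>C_3\Delta(x)\bigr)\le e^{-4x}+2e^{-cn}\le3e^{-4x}.
\end{equation}
If some entry of the median has an error larger than $C_3\Delta(x)$, then so do at least $M/2$ of the $M$ augmented runs. By Markov's inequality this has probability at most $6e^{-4x}$. The total failure probability is at most $9e^{-4x}\le e^{-x}$.
\end{proof}

The proof of the remaining lemma follows the Gaussian comparison approach to noiseless recovery, which \citet{foygel} applied to corrupted measurements.

\begin{lemma}\label{lem:margin}
Under (i), (iii) and (iv), there are constants $c$ and $C$ such that $n\ge C\max\{s\mu^2/\gamma,k\lambda^2L\}$ implies $\p(\mathcal I_{1/2})\ge1-2e^{-cn}$.
\end{lemma}
\begin{proof}
The matrix $X_{\Tbar,S}$ is almost surely injective. Define
\begin{align*}
\Xi&=\{\xi\in\R^p:\ \xi_S=\theta_S,\ \norm{\xi_\Sbar}_\infty\le1/2\},\\
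U&=\{u\in\R^n:\ \sqrt n\,u_T=\lambda\tilde\theta_T,\ \sqrt n\norm{u_\Tbar}_\infty\le\lambda/2\},
\end{align*}
and $\Psi(h)=\max_{\xi\in\Xi}\xi^T\Sigma^{-1/2}h$. The kernel of $[X\ \ \sqrt nI_n]$ consists of the pairs $(\Sigma^{-1/2}h,-Wh/\sqrt n)$. So $\mathcal I_{1/2}$ holds as soon as
\[
\Phi:=\min_{\norm{h}_2=1}\max_{u\in U}\ \{\Psi(h)-u^TWh\}\ge0 .
\]
Gordon's inequality, in the form of \citet[Theorem~3]{toh}, applies to any compact index sets and continuous $\Psi$. It gives $\p(\Phi<0)\le2\p(\Phi'\le0)$, where
\[
\Phi':=\min_{\norm{h}_2=1}\max_{u\in U}\ \{\Psi(h)+u^Tg'-\norm{u}_2\,h^Tg\}.
\]
Choose $\varrho\in(0,1/8]$ with $3e^{-1/(32\varrho^2)}\le\alpha\varrho/4$, and let $C=64/(\alpha\varrho)^2$. Take the point $u\in U$ with $u_i=\varrho\sign(g_i')/(\mu\sqrt n)$ for $i\notin T$. Its norm $\nu$ is almost surely constant. As $\lambda^2k/n\le\min\{\lambda^2,\varrho^2/L\}$,
\[
\nu^2\le\lambda^2k/n+\varrho^2/\mu^2\le\min\{2/\mu^2,\ 2\varrho^2/L\}.
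\]
This choice of $u$ gives $\Phi'\ge Y:=u^Tg'-\dist(\nu g,\Sigma^{-1/2}\Xi)$. The first term has expectation
\[
\E\,u^Tg'=\sqrt{\frac2\pi}\,\frac{\varrho(n-k)}{\mu\sqrt n}\ge\frac{3\alpha\varrho\sqrt n}{4\mu}.
\]
For the second, write $\Sigma^{-1/2}\Xi=\Sigma^{-1/2}\theta+\nu\mathcal K$. Here $\mathcal K=\{v\in E:\norm{\Sigma^{1/2}v}_\infty\le1/(2\nu)\}$, and $E=\{v:(\Sigma^{1/2}v)_S=0\}$ has codimension $s$. The rows of $\Sigma^{1/2}$ are unit vectors, so Lemma~\ref{lem:slab} and~\eqref{pL} give
\begin{align*}
\E\dist(\nu g,\Sigma^{-1/2}\Xi)&\le\sqrt{s/\gamma}+\nu\sqrt s+2\nu\bigl(pe^{-L/(16\varrho^2)}\bigr)^{1/2}\\
&\le2\sqrt{s/\gamma}+\frac{3\sqrt n}\mu\,e^{-1/(32\varrho^2)}\le\frac{\alpha\varrho\sqrt n}{2\mu}.
\end{align*}
Hence $\E Y\ge\alpha\varrho\sqrt n/(4\mu)$. The variable $Y$ is a Lipschitz function of $(g,g')$ with constant $\sqrt2\,\nu\le2/\mu$. By (F1), $\p(Y\le0)\le\exp(-\alpha^2\varrho^2n/128)$.
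\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}[Proof of (a)]
The vectors $e_1$ and $v$ are orthonormal and have disjoint supports. So $\Sigma$ has unit diagonal and eigenvalues $1/2$, $1$ and $3/2$, and
\[
\Sigma^{-1}=I_p+\tfrac13(e_1e_1^T+vv^T)+\tfrac23(e_1v^T+ve_1^T).
\]
The row of largest $\ell_1$-norm is the first one, $\frac43e_1+\frac23v$. This gives the value of $b$. Note also that $\chi\le\sqrt2$, and that~\eqref{cond} with $b^2\le4s$ gives $n\ge\mu^2b^2/2$.

Let $\beta^0$ have support $\{1,\dots,s\}$. Set $\beta^0_1=c_4\mu b/\sqrt n$, and let the other nonzero entries exceed both $\beta_1^0$ and $C_3\Delta(\log p)$. Consider any one run, in the sense of Appendix~\ref{app:gauss}. We apply Lemmas~\ref{lem:comp} and~\ref{lem:event} to it, with $\delta=1/2$ and
\[
\mathcal B=\{(\beta,\omega):\ \beta_j>0\text{ for }1\le j\le\ell+1\}.
\]
For $c_4$ small, the parameters in~\eqref{range} satisfy $t\le C/\sqrt n$ and $\zeta\ge2c_4\mu/\sqrt n$. If $(\check\beta,\check\omega)\in\mathcal B$, then $\xi_1=\dots=\xi_{\ell+1}=1$ in~\eqref{denkkt}, and hence
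\[
0<\check\beta_1=\beta^0_1+t(\Sigma^{-1/2}g)_1-\zeta b\le t(\Sigma^{-1/2}g)_1-c_4\mu b/\sqrt n .
\]
The variable $(\Sigma^{-1/2}g)_1$ has variance $4/3$, so this event has probability at most $e^{-c\mu^2b^2}$. Together with Lemma~\ref{lem:margin}, we obtain
\[
\p\bigl((\hat\beta,\hat\omega)\in\mathcal B\bigr)\le p^C\bigl(e^{-c\mu^2b^2}+e^{-cn}\bigr)\le p^{-4}
\]
when $C_4$ is large.

By~\eqref{run} with $x=\log p$, the entries $\hat\beta_2,\dots,\hat\beta_{\ell+1}$ are all positive, except with probability at most $3p^{-4}$. Thus every run satisfies $\p(\hat\beta_1>0)\le4p^{-4}$. Markov's inequality then gives $\p(\hat\beta_1^{\med}>0)\le8p^{-4}$. With probability at least $1-12p^{-4}\ge1-1/p$, both estimates of the positive coefficient $\beta^0_1$ are nonpositive, and no threshold can correct this.
\end{proof}

\begin{proof}[Proof of (b)]
With probability at least $1-2e^{-n/2}$, the conclusion of Lemma~\ref{lem:rad} holds and, by (F2), $X_S$ has operator norm at most $4\sqrt n$. Suppose that the pair is identifiable on this event. It then has a positive margin, hence a certificate $u_0$ as in~\eqref{cert}, and $\norm{u_0}_2\le\sqrt2\,C_5/\mu$. On the other hand,
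\[
\sqrt s=\norm{X_S^Tu_0}_2\le4\sqrt n\,\norm{u_0}_2,\qquad\lambda\sqrt{k/n}=\norm{(u_0)_T}_2\le\norm{u_0}_2 .
\]
Since $L\le\mu^2$, we get $\max\{s\mu^2,k\lambda^2L\}\le32C_5^2\,n$. This contradicts the assumption if $c_4<1/(32C_5^2)$.
\end{proof}

\end{document}
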